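\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsfonts,amsthm,amssymb,dsfont}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\ml}{\mathrm{ml}}

\begin{document}
\title{Exact Random Coding Exponents of Universal Decoding for Arbitrary Families of Finite-Input Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best random coding error exponents that a decoder can guarantee, under constant-composition coding, uniformly over an arbitrary family of memoryless channels with finite input alphabet and standard Borel output alphabet. They are approached by maximum mutual information decoding over quantizations of the output that are indexed by a bounded number of received symbols. This yields a necessary and sufficient condition for such a family to have a strongly universal decoder. Suppose further that the compound capacity is positive and that a R\'enyi divergence of order above one between the rows of each channel is uniformly bounded. The same expression, optimized over the composition, is then the reliability function of the compound channel on an interval of rates below capacity. It also gives the optimal joint source-channel exponent for discrete memoryless sources whose entropy per channel use lies in that interval.
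\end{abstract}

\section{Introduction}

A sequence of decoders $g$ is \emph{strongly universal} for a family of channels $\mcl{W}$ \cite{FL} if
\begin{align}
\lim_{n\to\infty}\,\sup_{W\in\mcl{W}}\frac1n\log\frac{\bar p_e^{\,g}(W)}{\bar p_e^{\,\ml}(W)}=0, \label{eq-univ}
\end{align}
where $\bar p_e^{\,g}(W)$ is the ensemble-average error probability of $g$ on $W$, and $\bar p_e^{\,\ml}(W)$ is that of the maximum likelihood (ML) decoder tuned to $W$.

With finite alphabets and constant-composition codes, the maximum mutual information (MMI) decoder satisfies \eqref{eq-univ} for the family of all memoryless channels \cite[Chapter~10]{CK}. Moeini and Guill\'en i F\`abregas \cite{MG} derived its exponent in the dual domain, along with that of Csisz\'ar's generalized MMI decoder \cite{Cs80}, and named arbitrary alphabets as a motivation for dual-domain arguments. With infinite alphabets, however, ignorance of the channel can have a price. Kesten \cite{Kesten} showed that even the max-min formula for compound capacity can fail when the output alphabet is countable. Two questions therefore arise. Which families have a strongly universal decoder? What is the best exponent for those that do not?

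The known results give sufficient conditions. Feder and Lapidoth \cite{FL} assume that the family is strongly separable, that is, well approximated by subexponentially many channels. Merhav \cite{Merhav} and Elkayam and Feder \cite{EF} impose subexponential complexity on a class of decoding metrics. Hayashi \cite{Hayashi} obtains achievable exponents for parametric families with general outputs. Loyka and Charalambous \cite{LC} allow arbitrary families, but they study capacity and assume that the receiver knows the channel.

We answer both questions for every family of finite-input memoryless channels. Theorem~\ref{thm-main} finds the best exponents of the constant-composition ensemble over all decoders, and shows that a variant of the MMI decoder approaches them. Theorem~\ref{thm-univ} turns this into a criterion for \eqref{eq-univ} in terms of Gallager's function. For binary symmetric channels whose crossover probability depends on an observed state through a function from a countable class, the criterion becomes finiteness of the fat-shattering dimension (Theorem~\ref{thm-fat}). In general, being able to learn the channel is not enough. We give a family whose members can be identified exactly from the output, with exponentially small failure probability, and which has no strongly universal decoder.

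We then turn to arbitrary codes. Under a moment condition on the likelihood ratios, Theorems~\ref{thm-rel} and~\ref{thm-jscc} give the compound reliability function and the joint source-channel exponent near capacity. At lower rates we obtain only bounds, as is the case for a single channel. We know of no published criterion or exact exponent at this level of generality.

Several tools are borrowed. Describing a function by a few sample points is the idea of sample compression \cite{LW}, and the use of Markov's inequality without tilting follows \cite{MG}. Lemma~\ref{lem-ld} combines Csisz\'ar's conditioning argument \cite{Cs84} with the entropy proof of de Finetti's theorem \cite{GK}. Lemma~\ref{lem-model} is a weak regularity lemma \cite{FK} proved by sampling, as in \cite{Ishigami}, and is close in spirit to the characterization of pseudoentropy in \cite{VZ}.

\section{Notations}

The input alphabet $\mcl{X}$ is finite and the output alphabet $\mcl{Y}$ is a standard Borel space. All maps are measurable, logarithms are natural, vectors are in boldface, and $|a|^+=\max\{a,0\}$. The norm $\|\cdot\|$ between distributions is total variation. A term $o(1)$ vanishes as $n\to\infty$, \emph{uniformly over all channels}.

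A channel is a tuple $W=(W_x)_{x\in\mcl{X}}$ of probability measures on $\mcl{Y}$, called its rows, and $W_{\bs x}=\prod_i W_{x_i}$. A family $\mcl{W}$ is any nonempty set of channels. For an input distribution $Q$, the joint law is $Q\times W$ and the output law is $QW$. Letters with $Q(x)=0$ are deleted when working with $Q$. We write $D(V\|W|Q)=\sum_xQ(x)D(V_x\|W_x)$ and $I(Q,V)=\min_\mu\sum_xQ(x)D(V_x\|\mu)$. Thus $P\le\kappa Q$ implies
\begin{align}
\begin{split}
I(P,V)&\le\kappa I(Q,V),\\
D(V\|W|P)&\le\kappa D(V\|W|Q).
\end{split}\label{eq-kappa}
\end{align}
The joint type of two finite-valued sequences is $\hat P_{\bs{xz}}$, its mutual information is $I(\hat P_{\bs{xz}})$, and $\mcl{T}^n(P)$ is a type class.

Given $R>0$ and types $Q_n\to Q$, the constant-composition ensemble draws $M=\lceil e^{nR}\rceil$ codewords independently and uniformly from $\mcl{T}^n(Q_n)$. The transmitted codeword is $\bs X$, the output is $\bs Y$, and $\bar{\bs X}$ is an independent codeword. A decoder is any map from the codebook and the output to a message.

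For $\rho\in[0,1]$, the ML exponents are
\begin{align}
E_0^{\ml}(Q,\rho,W)&=\inf_V\{D(V\|W|Q)+\rho I(Q,V)\},\label{eq-e0}\\
\Er^{\ml}(R,Q,W)&=\inf_V\{D(V\|W|Q)+|I(Q,V)-R|^+\}.\label{eq-er}
\end{align}
By convexity in $V$, $\Er^{\ml}=\max_{\rho\in[0,1]}\{E_0^{\ml}-\rho R\}$. We use the following dual form, valid for general outputs \cite{Poltyrev,Nakiboglu}. With $w_x=dW_x/d(QW)$, the function $E_0^{\ml}(Q,\rho,W)$ equals
\begin{align}
\sup_{r}\,-\log\int\Big(\sum_xQ(x)w_x^{\frac1{1+\rho}}e^{r(x)}\Big)^{1+\rho}d(QW),\label{eq-dual}
\end{align}
where $\sum_xQ(x)r(x)=0$. Gallager's bound then gives
\begin{align}
\bar p_e^{\,\ml}(W)\le(n+1)^{2|\mcl{X}|}e^{-n\Er^{\ml}(R,Q_n,W)}.\label{eq-gal}
\end{align}

\section{Channel Coding}

A \emph{self-quantizer} of order $m\ge0$ is a map $\phi:\mcl{Y}\times\mcl{Y}^m\to\mcl{K}$ into a finite set. Each $\bs u\in\mcl{Y}^m$ selects an ordinary quantizer $\phi_{\bs u}=\phi(\cdot,\bs u)$, which acts on sequences letter by letter. The $\phi$-MMI decoder chooses the codeword that maximizes
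\begin{align}
q_\phi(\bs x,\bs y)=\max_{\bs u\in\{y_1,\ldots,y_n\}^m}I\big(\hat P_{\bs x\,\phi_{\bs u}(\bs y)}\big).
\end{align}
Ties count as errors, and the ensemble error probability is denoted by $\bar p_e^{\,\phi}(W)$. The decoder tries at most $n^m$ quantizations and uses no pilots. Its metric is unchanged when the same permutation is applied to $\bs x$ and $\bs y$. For finite $\mcl{Y}$, the identity map of order zero gives the MMI decoder.

The information that $\phi$ extracts from a channel $V$ is
\begin{align}
I_\phi(Q,V)=I(X;\phi_{\bs U}(Y)\,|\,\bs U),
\end{align}
where $(X,Y)\sim Q\times V$, and $\bs U\sim(QV)^m$ is independent of $(X,Y)$. We define
\begin{align}
E_0^{\phi}(Q,\rho,W)&=\inf_V\{D(V\|W|Q)+\rho I_\phi(Q,V)\},\\
\Er^{\phi}(R,Q,W)&=\inf_V\{D(V\|W|Q)+|I_\phi(Q,V)-R|^+\}.
\end{align}
The symbols $\bs U$ are drawn from $V$, not from $W$. An atypical channel realization can therefore spoil the quantizer as well as the data.

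Since $I_\phi\le I$, we have $\Er^\phi\le\Er^{\ml}\le\log|\mcl{X}|$ for $R\ge0$. Both exponents are nonincreasing and $1$-Lipschitz in $R$. The \emph{join} of two self-quantizers is $(y,\bs u,\bs u')\mapsto(\phi_{\bs u}(y),\phi'_{\bs u'}(y))$. It extracts at least as much information as either one, for every $Q$ and $V$.

\begin{theorem}\label{thm-main}
Fix $Q$ and types $Q_n\to Q$.

(a) For every self-quantizer $\phi$ there is a sequence $\delta_n\to0$ such that, for all $R>0$ and all channels $W$,
\begin{align}
\bar p_e^{\,\phi}(W)\le\exp\big(-n[\Er^\phi(R,Q,W)-\delta_n]\big).
\end{align}
The same bound holds for a deterministic code that depends only on $n$, $R$ and $Q_n$.

(b) There is a sequence $\delta_n'\to0$ with the following property for all large $n$. For every $R>0$ and every decoder $g$ of length $n$ there is a self-quantizer $\phi$ such that, for all channels $W$,
\begin{align}
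\bar p_e^{\,g}(W)\ge\exp\big(-n[\Er^\phi(R,Q,W)+\delta_n']\big).
\end{align}

(c) For every $R>0$, every family $\mcl{W}$ and every bounded function $F$ on $\mcl{W}$,
\begin{align}
\begin{split}
&\lim_{n\to\infty}\sup_g\inf_{W\in\mcl{W}}\Big\{-\frac1n\log\bar p_e^{\,g}(W)-F(W)\Big\}\\
&\qquad=\sup_\phi\inf_{W\in\mcl{W}}\big\{\Er^\phi(R,Q,W)-F(W)\big\}.
\end{split}\label{eq-main}
\end{align}
\end{theorem}

With $F=0$, \eqref{eq-main} is the best exponent guaranteed over $\mcl{W}$. A general $F$ sets a target for each channel, as in the competitive minimax approach of \cite{FM}. The supremum is over self-quantizers of all orders and sizes. In (b) the order is much larger than $n$, so the $\phi$-MMI decoder matches $g$ only at greater lengths.

The proof uses three lemmas. The first is a large deviations bound for $q_\phi$ that is uniform in the channel.

\begin{lemma}\label{lem-ld}
Fix $\phi$, $Q_n\to Q$ and $\epsilon>0$. There is $n_0$ such that the following holds for all $n\ge n_0$, all $W$ and $\gamma$, and all $d\in[0,\log|\mcl{X}|]$. If $\PP_W[q_\phi(\bs X,\bs Y)\le\gamma]\ge e^{-nd}$, then some channel $V$ satisfies
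\begin{align}
D(V\|W|Q)\le d+\epsilon,\qquad I_\phi(Q,V)\le\gamma+\epsilon.
\end{align}
\end{lemma}

\begin{proof}
Let $Z_i=(X_i,Y_i)$ and $P=Q\times W$. Let $\nu$ be the law of $(Z_1,\ldots,Z_n)$ conditioned on $q_\phi\le\gamma$. Expectations in this proof are under $\nu$. This law is exchangeable, and its density with respect to $P^n$ is at most $e^{nd}/Q^n(\mcl{T}^n(Q_n))=e^{n(d+o(1))}$.

Let $P_j$ be the conditional law of $Z_{j+1}$ given $Z^j=(Z_1,\ldots,Z_j)$, and let $d_j=\EE D(P_j\|P)$. Exchangeability gives $P_j=\EE[P_{j+1}|Z^j]$, so $d_j$ is nondecreasing by convexity. The chain rule gives $\sum_{j<n}d_j\le n(d+o(1))$. With $\ell=m+2$, it follows that $d_j\le d+o(1)$ for $j\le\ell\sqrt n$. By the pigeonhole principle over multiples of $\ell$, we can fix $j$ with $j+\ell\le\ell\sqrt n$ and $d_{j+\ell}-d_j=o(1)$.

Let $\nu_j$ be the conditional law of $(Z_{j+1},\ldots,Z_{j+\ell})$ given $Z^j$. All its marginals equal $P_j$, so
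\begin{align}
\EE D(\nu_j\|P_j^\ell)=\sum_{i=0}^{\ell-1}(d_{j+i}-d_j)=o(1).
\end{align}
By Pinsker's inequality,
\begin{align}
\EE\|\nu_j-P_j^\ell\|=o(1).\label{eq-tv}
\end{align}
Write $P_j=Q'\times V$, which defines a random channel $V$. The distribution $Q'$ is the type of the last $n-j$ inputs, so $Q'=Q+o(1)$ almost surely. Since $D(V\|W|Q')\le D(P_j\|P)$, \eqref{eq-kappa} gives
\begin{align}
\EE D(V\|W|Q)\le d+o(1).\label{eq-div}
\end{align}

Let $\bs U=(Y_{j+1},\ldots,Y_{j+m})$, and let $\hat\pi$ be the joint type of $(\bs X,\phi_{\bs U}(\bs Y))$. By the conditioning, $I(\hat\pi)\le\gamma$. Let $\pi_{\bs u}$ be the law of $(X,\phi_{\bs u}(Y))$ under $P_j$. For a fixed $a\in\mcl{X}\times\mcl{K}$, put
\begin{align}
\xi_i=\mathds{1}\{(X_i,\phi_{\bs U}(Y_i))=a\}-\pi_{\bs U}(a).
\end{align}
For distinct $i,i'>j+m$, exchangeability gives $\EE\xi_i\xi_{i'}=\EE\xi_{j+m+1}\xi_{j+m+2}$. This would vanish if $\nu_j$ were $P_j^\ell$, so it is $o(1)$ by \eqref{eq-tv}. As $j+m=o(n)$, we get $\EE(\frac1n\sum_i\xi_i)^2=o(1)$, and hence $\EE\|\hat\pi-\pi_{\bs U}\|=o(1)$.

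Mutual information is bounded and uniformly continuous on distributions over $\mcl{X}\times\mcl{K}$. Therefore $\EE|I(\pi_{\bs U})-\gamma|^+=o(1)$. By \eqref{eq-tv}, this remains true if $\bs U$ is instead drawn from $(Q'V)^m$. It also remains true when $Q'$ is then replaced by $Q$, both in $\pi_{\bs u}$ and in the law of $\bs U$. Jensen's inequality yields
\begin{align}
\EE|I_\phi(Q,V)-\gamma|^+=o(1).
\end{align}
Thus $I_\phi(Q,V)\le\gamma+\epsilon$ with probability $1-o(1)$. By \eqref{eq-div} and Markov's inequality, $D(V\|W|Q)\le d+\epsilon$ with probability at least $\epsilon/(\log|\mcl{X}|+\epsilon)-o(1)$. For large $n$, some realization has both properties.
\end{proof}

The second lemma shows that finitely many $n$-letter tests cannot distinguish $V$ from a channel whose entire mutual information is at most about $I_\phi(Q,V)$.

\begin{lemma}\label{lem-model}
Fix $Q$, $n$, $\epsilon>0$ and a finite collection $\mcl{A}$ of measurable subsets of $\mcl{Y}^n$. There is a self-quantizer $\phi$ such that every channel $V$ has a channel $\tilde V$ with
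\begin{align}
I(Q,\tilde V)&\le I_\phi(Q,V)+\epsilon,\\
\max_{\bs x\in\mcl{X}^n,\,A\in\mcl{A}}|V_{\bs x}(A)-\tilde V_{\bs x}(A)|&\le\epsilon.\label{eq-model}
\end{align}
\end{lemma}

\begin{proof}
For $\bs w\in\mcl{Y}^n$, let $\bs w^{i\leftarrow y}$ be $\bs w$ with its $i$th letter replaced by $y$, and let
\begin{align}
\psi_{\bs w}(y)=\big(\mathds{1}\{\bs w^{i\leftarrow y}\in A\}\big)_{i\le n,\,A\in\mcl{A}}.
\end{align}
For $\bs u=(\bs w_1,\ldots,\bs w_K)$, set $\phi_{\bs u}=(\psi_{\bs w_1},\ldots,\psi_{\bs w_K})$. This is a self-quantizer of order $nK$, with $K$ chosen below.

Fix $V$. Let $\mu=QV$ and $f_x=dV_x/d\mu$, so that $f_x\le b=1/\min_xQ(x)$. Draw $\bs u$ from $\mu^{nK}$. Let $f_{x,k}$ be the conditional expectation of $f_x$, under $\mu$, given $\psi_{\bs w_1},\ldots,\psi_{\bs w_k}$. Put
\begin{align}
e_k^2=\sum_x\int(f_{x,k+1}-f_{x,k})^2\,d\mu.
\end{align}
The increments are orthogonal, so $\sum_{k<K}e_k^2\le|\mcl{X}|b$. Fix $k<K$ with $\EE e_k^2\le|\mcl{X}|b/K$, and define the random channel $d\tilde V_x=f_{x,k}\,d\mu$. Its mutual information equals that of $V$ quantized by $\psi_{\bs w_1},\ldots,\psi_{\bs w_k}$. Hence $\EE I(Q,\tilde V)\le I_\phi(Q,V)$.

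Replacing the factors of $V_{\bs x}$ by those of $\tilde V_{\bs x}$ one at a time, and bounding the other densities by $b$, we get
\begin{align}
&|V_{\bs x}(A)-\tilde V_{\bs x}(A)|\le b^n\sum_{i=1}^n\int|c_i(\bs w)|\,\mu^n(d\bs w),\\
&c_i(\bs w)=\int\mathds{1}\{\bs w^{i\leftarrow y}\in A\}\,(f_{x_i}-f_{x_i,k})(y)\,\mu(dy).
\end{align}
The integration variable $\bs w$ may be identified with $\bs w_{k+1}$, which is independent of $\bs w_1,\ldots,\bs w_k$. The indicator is then a coordinate of $\psi_{\bs w_{k+1}}(y)$. We may therefore replace $f_{x_i}$ by $f_{x_i,k+1}$ in $c_i$, which gives $|c_i(\bs w_{k+1})|\le e_k$ for all $\bs x$, $A$ and $i$.

It follows that the left side of \eqref{eq-model} has mean at most $nb^n\sqrt{|\mcl{X}|b/K}$. So \eqref{eq-model} fails with probability at most $\tau=nb^n\sqrt{|\mcl{X}|b/K}/\epsilon$. If $\tau<1$, some realization satisfies \eqref{eq-model} and has $I(Q,\tilde V)\le I_\phi(Q,V)/(1-\tau)$. Since $I_\phi\le\log|\mcl{X}|$, one large $K$ works for all $V$.
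\end{proof}

The third lemma combines Lemma~\ref{lem-model} with the classical strong converse and change of measure arguments \cite[Chapter~10]{CK}. Let $\eta_n=(2|\mcl{X}|+3)n^{-1/4}$, with $n$ so large that $\eta_n<1$.

\begin{lemma}\label{lem-list}
Let $\bs x(1),\ldots,\bs x(N)\in\mcl{T}^n(P)$ with $P\le\kappa Q$, and let $\bs x(J)$ be sent, with $J$ uniform. Let $B_{\bs y}\subseteq\{1,\ldots,N\}$ satisfy $|B_{\bs y}|\le Ne^{-nr}$ for all $\bs y$. There is a self-quantizer $\phi$ such that
\begin{align}
(1-\eta_n)\log\frac1{\PP_W[J\notin B_{\bs Y}]}\le n\kappa D(V\|W|Q)+\log2
\end{align}
for all channels $W$ and $V$ with $\kappa I_\phi(Q,V)\le r-\eta_n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-model} to the $N$ sets $\{\bs y:j\in B_{\bs y}\}$ with $\epsilon=1/(\kappa n)$. Put $\tau=n^{-1/4}$. By \eqref{eq-kappa}, $I(P,\tilde V)\le r-2\tau$.

Let $\imath(x,y)=\log\frac{d\tilde V_x}{d(P\tilde V)}(y)$. This is the log-posterior of $x$ minus its log-prior. Both are nonpositive, and $p\log^2p\le1$ on $[0,1]$, so $\EE\,\imath^2\le2|\mcl{X}|$ under $P\times\tilde V$. By Chebyshev's inequality, $\sum_i\imath(X_i,Y_i)$ exceeds $n(r-\tau)$ with $\tilde V$-probability at most $2|\mcl{X}|/\sqrt n$. Outside this event, the density of $\tilde V_{\bs x(J)}$ with respect to $(P\tilde V)^n$ is at most $e^{n(r-\tau)}$. Together with the bound on $|B_{\bs y}|$ and \eqref{eq-model}, this gives
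\begin{align}
\PP_V[J\in B_{\bs Y}]\le\frac{2|\mcl{X}|}{\sqrt n}+e^{-n\tau}+\frac1n\le\eta_n.
\end{align}
By data processing,
\begin{align*}
nD(V\|W|P)\ge\PP_V[J\notin B_{\bs Y}]\log\frac1{\PP_W[J\notin B_{\bs Y}]}-\log2,
\end{align*}
and \eqref{eq-kappa} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
(a) Fix $\bs z\in\mcl{K}^n$. The probability that $(\bar{\bs X},\bs z)$ has a given joint type $\pi$ is at most $(n+1)^{|\mcl{X}|}e^{-nI(\pi)}$. Summing over joint types and over the $n^m$ choices of $\bs u$, we get for every $\bs y$
\begin{align}
\EE\,e^{nq_\phi(\bar{\bs X},\bs y)}\le c_n=(n+1)^{m+|\mcl{X}|+|\mcl{X}||\mcl{K}|}.\label{eq-moment}
\end{align}
Write $q=q_\phi(\bs X,\bs Y)$ and $\bar q=q_\phi(\bar{\bs X},\bs Y)$. The union bound and Markov's inequality give
\begin{align}
\bar p_e^{\,\phi}(W)&\le\PP_W[q\le R]+(M-1)\PP_W[\bar q\ge q>R]\label{eq-union}\\
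&\le c_n\,\EE_W\,e^{-n|q-R|^+}.
\end{align}
The variable $q$ takes at most $c_n$ values. Suppose it takes the value $\gamma$ with probability $e^{-nd}$. If $d>\log|\mcl{X}|$, then $d\ge\Er^\phi$. Otherwise Lemma~\ref{lem-ld} gives $d+|\gamma-R|^+\ge\Er^\phi-2\epsilon$ for $n\ge n_0$. Hence, uniformly in $R$ and $W$,
\begin{align}
\EE_W\,e^{-n|q-R|^+}\le\exp\big(-n[\Er^\phi(R,Q,W)-o(1)]\big).\label{eq-key}
\end{align}

To obtain a deterministic code, let $N(\pi)$ count the ordered pairs of distinct messages whose codewords have joint type $\pi$. The sum of $N(\pi)/\EE N(\pi)$ over the possible $\pi$ has mean at most $(n+1)^{|\mcl{X}|^2}$. So some code has $N(\pi)\le(n+1)^{|\mcl{X}|^2}\EE N(\pi)$ for all $\pi$. By permutation invariance, the first probability in \eqref{eq-union} is the same for every codeword. The second, given the two codewords, depends only on their joint type. The error probability of this code is thus at most $(n+1)^{|\mcl{X}|^2}$ times the right side of \eqref{eq-union}, for all $\phi$ and $W$.

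(b) For fixed $\bs y$, let $a(\bs x|\bs y)$ be the probability, over the codebook and a uniform message, that $g$ applied to $\bs y$ returns that message, given that its codeword is $\bs x$. Then $\bar p_e^{\,g}(W)=\EE_W[1-a(\bs X|\bs Y)]$.

Let $B$ contain a fraction $\beta>0$ of $\mcl{T}^n(Q_n)$. The decoded codeword can lie in $B$ only if some codeword does. Hence
\begin{align}
\frac1{|B|}\sum_{\bs x\in B}a(\bs x|\bs y)\le\frac{1-(1-\beta)^M}{M\beta}=\frac1M\sum_{i=0}^{M-1}(1-\beta)^i.
\end{align}
Since $1-(1-\beta)^i$ is concave in $i$ and $M\ge2$, the average of $1-a(\bs x|\bs y)$ over $B$ is at least
\begin{align}
\tfrac12\big[1-(1-\beta)^{M-1}\big]\ge\tfrac18\min\{1,M\beta\}.
\end{align}
For each integer $j\ge0$, the set $B^j_{\bs y}=\{\bs x:1-a(\bs x|\bs y)<e^{-j}/8\}$ therefore contains at most a fraction $e^{-nR-j}$ of $\mcl{T}^n(Q_n)$. By its definition,
\begin{align}
\bar p_e^{\,g}(W)\ge\tfrac18e^{-j}\,\PP_W[\bs X\notin B^j_{\bs Y}].\label{eq-lower}
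\end{align}

Let $\kappa=\max_xQ_n(x)/Q(x)=1+o(1)$. Apply Lemma~\ref{lem-list} to all of $\mcl{T}^n(Q_n)$, with the lists $B^j$ and $r=R+j/n$, for each $j\le\lceil n(\kappa\log|\mcl{X}|+\eta_n)\rceil$. Let $\phi$ be the join of the resulting self-quantizers. Given $W$, choose $V$ within $1/n$ of the infimum that defines $\Er^\phi(R,Q,W)$, so that $D(V\|W|Q)\le\log|\mcl{X}|+1$. Take the least $j\ge0$ with $\kappa I_\phi(Q,V)\le R+j/n-\eta_n$. Then $j/n\le|I_\phi(Q,V)-R|^+ +o(1)$. By \eqref{eq-lower} and Lemma~\ref{lem-list},
\begin{align*}
-\frac1n\log\bar p_e^{\,g}(W)\le\frac jn+D(V\|W|Q)+o(1)\le\Er^\phi+o(1).
\end{align*}
The $o(1)$ terms do not depend on $g$, $R$ or $W$.

(c) Part (a) bounds the lower limit from below for each $\phi$, and part (b) bounds the upper limit from above.
\end{proof}

\section{Universality}

Fix $Q$ and $Q_n\to Q$. We call $\mcl{W}$ \emph{universally decodable} if, for every $R>0$, some sequence of decoders satisfies \eqref{eq-univ}.

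\begin{theorem}\label{thm-univ}
A family $\mcl{W}$ is universally decodable if and only if
\begin{align}
\inf_\phi\sup_{\substack{W\in\mcl{W}\\0\le\rho\le1}}\big\{E_0^{\ml}(Q,\rho,W)-E_0^\phi(Q,\rho,W)\big\}=0.\label{eq-crit}
\end{align}
In that case, one sequence of $\phi_n$-MMI decoders is strongly universal at all rates.
\end{theorem}

\begin{proof}
Uniformly in $W$, we have
\begin{align}
-\frac1n\log\bar p_e^{\,\ml}(W)=\Er^{\ml}(R,Q,W)+o(1).\label{eq-ml}
\end{align}
The lower bound follows from \eqref{eq-gal} and \eqref{eq-kappa}. The upper bound follows from Theorem~\ref{thm-main}(b), applied to the ML decoder of $W$, and $\Er^\phi\le\Er^{\ml}$.

Suppose that the supremum in \eqref{eq-crit} is at most $\epsilon$ for some $\phi$. For all $R$ and all $W\in\mcl{W}$,
\begin{align}
\Er^\phi\ge\max_{\rho\in[0,1]}\{E_0^\phi-\rho R\}\ge\Er^{\ml}-\epsilon.
\end{align}
Under \eqref{eq-crit}, let $\epsilon\to0$ so slowly with $n$ that the corresponding $\delta_n$ of Theorem~\ref{thm-main}(a) still vanishes. Then \eqref{eq-ml} gives \eqref{eq-univ} at every rate.

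Conversely, let $\mcl{W}$ be universally decodable and fix $\epsilon>0$. By Theorem~\ref{thm-main}(b) and \eqref{eq-ml}, each $R>0$ has a $\phi$ with $\Er^\phi\ge\Er^{\ml}-\epsilon$ on $\mcl{W}$. Take the join over the positive multiples of $\epsilon$ up to $\log|\mcl{X}|+\epsilon$. By the Lipschitz property, $\Er^\phi\ge\Er^{\ml}-3\epsilon$ for all $R\in[0,\log|\mcl{X}|]$. For any $V$, the choice $R=I_\phi(Q,V)$ gives
\begin{align*}
D(V\|W|Q)\ge\Er^\phi(R,Q,W)\ge E_0^{\ml}(Q,\rho,W)-\rho R-3\epsilon.
\end{align*}
Hence $E_0^\phi\ge E_0^{\ml}-3\epsilon$ for all $\rho$ and all $W\in\mcl{W}$.
\end{proof}

The following example shows that the criterion is quantitative. Let $Q$ be uniform on $\{0,1\}$, and fix $p\in(0,\frac12)$ and $\beta\in(0,1)$. For every $N$ and every $\theta\in\{0,1\}^N$, let $W_\theta$ output $(A,\,x\oplus\theta_A\oplus Z,\,T)$. Here $A$ is uniform on $\{1,\ldots,N\}$, $Z$ is Bernoulli$(p)$, and $T$ is blank with probability $\beta$ and equals $\theta$ otherwise. The three variables are independent. When $\theta$ is known, this is a binary symmetric channel, with exponent $\Er^{\mathrm{bsc}}(R)$. We claim that
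\begin{align}
\sup_\phi\inf_\theta\Er^\phi(R,Q,W_\theta)=\min\big\{\Er^{\mathrm{bsc}}(R),\log(1/\beta)\big\}.
\end{align}
The output reveals $\theta$ except with probability $\beta^n$, so \eqref{eq-main} gives the lower bound. For the upper bound, let $V_\theta$ be $W_\theta$ conditioned on a blank $T$. Then $D(V_\theta\|W_\theta|Q)=\log(1/\beta)$, and $QV_\theta$ depends only on $N$. For uniform $\theta$ and any fixed set of outputs, the two rows of $V_\theta$ differ on that set by a sum of $N$ independent centered terms of size at most $1/N$. So for each $\phi$ the mean of $I_\phi(Q,V_\theta)$ vanishes as $N\to\infty$, and the claim follows.

Thus the channel can be identified for every $\beta<1$. Yet the family is universally decodable exactly when $\log(1/\beta)$ is at least the cutoff rate $\Er^{\mathrm{bsc}}(0)$.

We next evaluate \eqref{eq-crit} for a nonparametric model. Let $\mcl{F}$ be a nonempty countable class of maps from a standard Borel space $\Omega$ to $[0,1]$. For $f\in\mcl{F}$ and a law $\mu$ on $\Omega$, the channel $W_{\mu,f}$ outputs $(\omega,b)$, where $\omega\sim\mu$, $b=x\oplus z$, and $z$ is Bernoulli$(f(\omega))$. Points $\omega_1,\ldots,\omega_N$ are $\gamma$-shattered if there are levels $t_i$ such that every $\sigma\in\{\pm1\}^N$ has an $f_\sigma\in\mcl{F}$ with $\sigma_i(f_\sigma(\omega_i)-t_i)\ge\gamma$ for all $i$. The supremum of such $N$ is the fat-shattering dimension at scale $\gamma$.

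\begin{theorem}\label{thm-fat}
Let $Q$ be uniform on $\{0,1\}$. The family of all $W_{\mu,f}$, with $f\in\mcl{F}$ and $\mu$ arbitrary, is universally decodable if and only if $\mcl{F}$ has finite fat-shattering dimension at every scale $\gamma>0$.
\end{theorem}

\begin{proof}
Let $\alpha=1/(1+\rho)$, and let $h_\alpha$ and $h$ be the binary R\'enyi and Shannon entropies. By symmetry and concavity, $r=0$ is optimal in \eqref{eq-dual}, so
\begin{align}
E_0^{\ml}(Q,\rho,W_{\mu,f})=\rho\log2-\log\int e^{\rho h_\alpha(f)}\,d\mu.\label{eq-bsc}
\end{align}

Suppose that all the dimensions are finite. By \cite{ABCH}, the restrictions of $\mcl{F}$ to $m$ points have maximum-norm covers of size $e^{o(m)}$ at every scale, and such covers imply the uniform law of large numbers, uniformly over distributions. The class of functions $|f-f'|$ inherits such covers. So for each $\epsilon>0$ there is an $m$ such that, for every law $\mu'$ and independent $\omega_i\sim\mu'$,
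\begin{align*}
\EE\sup_{f,f'\in\mcl{F}}\Big|\int|f-f'|\,d\mu'-\frac1m\sum_{i=1}^m|f-f'|(\omega_i)\Big|\le\epsilon.
\end{align*}
Let $\omega_1,\ldots,\omega_m$ be the states in $\bs u$. For each $\xi\in(\epsilon\mathbb{Z}\cap[0,1])^m$, let $f_{\bs u,\xi}$ be the first member of $\mcl{F}$ that is within $\epsilon$ of $\xi_i$ at every $\omega_i$, or a fixed member if there is none. Let $\phi_{\bs u}(\omega,b)$ list $b$ and all the values $f_{\bs u,\xi}(\omega)$, rounded down to multiples of $\epsilon$. Given $f$, take $\xi$ to be its rounded values. The corresponding coordinate $\hat f_{\bs u}$ of $\phi_{\bs u}$ satisfies $\EE|\hat f_{\bs U}(\omega)-f(\omega)|\le4\epsilon$ under every channel $V$.

For $\eta\in(0,1)$, $p\in[0,1]$ and $z\in\{0,1\}$, put $p_1=p$, $p_0=1-p$ and
\begin{align}
L(p,z)=\log\Big(\eta+2(1-\eta)\frac{p_z^\alpha}{p_0^\alpha+p_1^\alpha}\Big).
\end{align}
This function is bounded, and uniformly continuous in $(p,\alpha)$. Since $\frac12e^{L(\hat f_{\bs u}(\omega),x\oplus b)}$ is a distribution on $x$ determined by $\phi_{\bs u}(y)$ and $\bs u$, for small enough $\epsilon$ we have
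\begin{align*}
I_\phi(Q,V)\ge\EE_VL(\hat f_{\bs U}(\omega),X\oplus b)\ge\EE_VL(f(\omega),X\oplus b)-\eta.
\end{align*}
The Donsker--Varadhan inequality and \eqref{eq-bsc} now give, for $W=W_{\mu,f}$,
\begin{align*}
E_0^\phi\ge-\log\EE_We^{-\rho L(f(\omega),z)}-\eta\ge E_0^{\ml}+\log(1-\eta)-\eta.
\end{align*}
This proves \eqref{eq-crit}.

Now suppose that the dimension at scale $\gamma$ is infinite, and fix any $\phi$. Let $\mu$ be uniform on $N$ shattered points and let $\sigma$ be uniform. The output law of $W_\sigma=W_{\mu,f_\sigma}$ does not depend on $\sigma$. For fixed $\bs u$, group the points into at most $|\mcl{K}|^2$ cells according to $(\phi_{\bs u}(\omega,0),\phi_{\bs u}(\omega,1))$, and let $\bar f_\sigma$ be the cell average of $f_\sigma$. The quantized output is a function of the cell and $b$. Since $h''\le-4$, quantization reduces the mutual information by at least
\begin{align}
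\int\big(h(\bar f_\sigma)-h(f_\sigma)\big)d\mu\ge2\Big(\int|f_\sigma-\bar f_\sigma|\,d\mu\Big)^2.
\end{align}
The sum of the signs in a cell of size $N'$ has mean absolute value at most $\sqrt{N'}$. Therefore
\begin{align*}
\EE\int|f_\sigma-\bar f_\sigma|\,d\mu\ge\frac1N\sum_i\EE\,\sigma_i(f_\sigma-\bar f_\sigma)(\omega_i)\ge\gamma-\frac{|\mcl{K}|}{\sqrt N}.
\end{align*}
Averaging over $\bs u$ and taking $N$ large, we find $\sigma$ with $I_\phi(Q,W_\sigma)\le I(Q,W_\sigma)-\gamma^2$. The choice $V=W_\sigma$ gives $E_0^\phi\le\rho(I(Q,W_\sigma)-\gamma^2)$. On the other hand, $h_\alpha\to h$ uniformly as $\rho\to0$, so \eqref{eq-bsc} gives $E_0^{\ml}/\rho\to I(Q,W_{\mu,f})$ uniformly in $\mu$ and $f$. For some $\rho>0$ that depends only on $\gamma$, the gap in \eqref{eq-crit} is thus at least $\rho\gamma^2/2$ for every $\phi$.
\end{proof}

\section{Reliability Function}

We now allow arbitrary codes. Let $p^*(n,R)$ be the infimum, over codes of length $n$ with at least $e^{nR}$ messages and over their decoders, of the worst average error probability on $\mcl{W}$. The compound capacity $C$ is the supremum of the rates with $p^*(n,R)\to0$. Define
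\begin{align}
\Esp^\phi(R,Q,W)&=\inf_{V:\,I_\phi(Q,V)\le R}D(V\|W|Q),\\
\Er(R)&=\sup_{Q,\phi}\inf_{W\in\mcl{W}}\Er^\phi(R,Q,W),
\end{align}
and define $\Esp(R)$ from $\Esp^\phi$ in the same way. The function $\Er$ is nonincreasing and $1$-Lipschitz.

For the exact result, we assume that the rows of each $W\in\mcl{W}$ are mutually absolutely continuous and that, for some $\lambda>0$,
\begin{align}
\Lambda=\sup_{W\in\mcl{W}}\max_{x,x'}\int\Big(\frac{dW_x}{dW_{x'}}\Big)^{1+2\lambda}dW_{x'}<\infty.\label{eq-renyi}
\end{align}
This condition compares the rows within each channel and requires no relation between different channels. It holds for the family $\{W_\theta\}$ above, and for signals of bounded energy in standard Gaussian noise of any dimension.

\begin{theorem}\label{thm-rel}
(a) For every family $\mcl{W}$ and all $0<R'<R$, the lower and upper limits of $-\frac1n\log p^*(n,R)$ lie between $\Er(R)$ and $\Esp(R')$.

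(b) If \eqref{eq-renyi} holds and $C>0$, there is $R_1\in(0,C)$ such that, for all $R>R_1$,
\begin{align}
\lim_{n\to\infty}-\frac1n\log p^*(n,R)=\Er(R).
\end{align}
\end{theorem}

\begin{proof}
(a) The lower bound is given by the deterministic code of Theorem~\ref{thm-main}(a). For the upper bound, take a code with worst error probability $p$, and keep the codewords of its most frequent type $P$. For large $n$, at least $e^{n(R'+\eta_n)}$ messages remain. Their average error probability is at most $(n+1)^{|\mcl{X}|}p$ on every $W\in\mcl{W}$. Apply Lemma~\ref{lem-list} with $Q=P$, $\kappa=1$ and $r=R'+\eta_n$, where $B_{\bs y}$ contains the decoded message if it was kept. Taking the infimum over $V$ and $W$ gives
\begin{align}
(1-\eta_n)\log\frac1{(n+1)^{|\mcl{X}|}p}\le n\Esp(R')+\log2.
\end{align}

(b) We show that, close to $W$, information can be removed at a cost of at most one unit of divergence per nat. Fix $Q$, $\phi$ and $W\in\mcl{W}$. Let $w(x|y)$ be the posterior under $Q\times W$, and let $G(y)=\max_xQ(x)/w(x|y)$. By \eqref{eq-renyi} and convexity, $\int G^{2\lambda}d(QW)\le|\mcl{X}|\Lambda$. For a channel $V$ with posterior $v$ and output law $\mu$,
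\begin{align}
D(V\|W|Q)=D(\mu\|QW)+\int D(v\|w)\,d\mu.\label{eq-split}
\end{align}
Suppose that this is at most $d$. We claim that, for every $K\ge1$,
\begin{align}
\begin{split}
A(V)&\triangleq\int\sum_xQ(x)\log\frac{v(x|y)}{w(x|y)}\,\mu(dy)\\
&\le K\sqrt{d/2}+\frac{d+|\mcl{X}|\Lambda K^{-\lambda}}{\lambda}.
\end{split}
\end{align}
On $\{G\le K\}$, the inequality $\log a\le a-1$ bounds the integrand by $K\sum_x|v-w|^+$, and Pinsker's inequality gives the first term. On $\{G>K\}$, the integrand is at most $\log G$. The Donsker--Varadhan inequality, applied to $\lambda\mathds{1}\{G>K\}\log G$, gives the second term. Choosing first $K$ and then $d$, we find $E_1>0$, independent of $Q$, $\phi$ and $W$, such that $D(V\|W|Q)\le E_1$ implies $A(V)\le C/2$.

Let $R\ge C/2$, and let $V$ satisfy $I\triangleq I_\phi(Q,V)>R$ and $D(V\|W|Q)+I-R<E_1$. Consider the channels $V^s_x=(1-s)V_x+s\mu$. They all have output law $\mu$, so the law of $\bs U$ does not depend on $s$. By convexity of mutual information, $I_\phi(Q,V^s)\le(1-s)I$, which equals $R$ at $s^*=1-R/I$.

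The posterior of $V^s$ is $v_s=(1-s)v+sQ$. The function $\Delta(s)=D(V^s\|W|Q)$ is continuous by \eqref{eq-split} and dominated convergence, since $\log G$ is $\mu$-integrable. For $0<s<1$,
\begin{align*}
D(v_s\|w)-D(v\|w)&\le\sum_x(v_s-v)\log\frac{v_s}{w}\\
&=\frac s{1-s}\sum_x(Q-v_s)\log\frac{v_s}{w}.
\end{align*}
Dropping the term $-D(v_s\|w)$ and integrating, we obtain $\Delta(s)\le\Delta(0)+\frac s{1-s}A(V^s)$. Whenever $s\le s^*$ and $\Delta(s)\le E_1$, this gives
\begin{align}
\Delta(s)\le\Delta(0)+\frac{I-R}{R}\cdot\frac C2\le\Delta(0)+I-R<E_1.
\end{align}
By continuity, $\Delta$ never reaches $E_1$ on $[0,s^*]$. Hence $\Delta(s^*)\le\Delta(0)+I-R$.

Thus $\Esp^\phi=\Er^\phi$ whenever $R\ge C/2$ and $\Er^\phi<E_1$. It follows that $\Esp(R)=\Er(R)$ whenever $R\ge C/2$ and $\Er(R)<E_1$. By (a), $\Er$ vanishes above $C$, so $\Er(R)\le|C-R|^+$. Take $R_1=\max\{C/2,C-E_1\}$, and let $R'$ increase to $R$ in (a).
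\end{proof}

\section{Joint Source Channel Coding}

Finally, let $k$ letters of a memoryless source $P_S$, with finite alphabet $\mcl{S}$, be sent over $n$ uses of an unknown $W\in\mcl{W}$, where $k/n\to t\in(0,\infty)$. Put $R(\bs s)=\frac knH(\hat P_{\bs s})$. We use Csisz\'ar's decoder \cite{Cs80} with $q_\phi$ in place of the empirical mutual information,
\begin{align}
\hat{\bs s}=\underset{\bs s}{\operatorname{argmax}}\,\big\{q_\phi(\bs x(\bs s),\bs y)-R(\bs s)\big\}.\label{eq-gmmi}
\end{align}
Let $p_e(W)$ be the probability that the source word is decoded incorrectly, and define
\begin{align}
E_{\mathrm J}=\min_P\big\{tD(P\|P_S)+\Er(tH(P))\big\}.
\end{align}

\begin{theorem}\label{thm-jscc}
For every family $\mcl{W}$ there are deterministic codes, with decoders of the form \eqref{eq-gmmi}, that do not depend on $P_S$ and satisfy
\begin{align}
\liminf_{n\to\infty}-\frac1n\log\sup_{W\in\mcl{W}}p_e(W)\ge E_{\mathrm J}.
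\end{align}
Under the assumptions of Theorem~\ref{thm-rel}(b), if $tH(P_S)>R_1$, then the corresponding upper limit is at most $E_{\mathrm J}$ for every sequence of codes and decoders.
\end{theorem}

\begin{proof}
Fix $\epsilon>0$, and place $\bs s$ in class $i$ if $(i-1)\epsilon\le R(\bs s)<i\epsilon$. The number of classes is bounded in $n$. Choose $Q^{(i)}$ and $\phi^{(i)}$ within $\epsilon$ of the supremum that defines $\Er(i\epsilon)$, and let $\phi$ be the join of the $\phi^{(i)}$. Draw the codewords independently, those of class $i$ uniformly from a type class whose type tends to $Q^{(i)}$.

The bound \eqref{eq-moment} holds for every composition, and $\sum_{\bar{\bs s}}e^{-nR(\bar{\bs s})}\le(k+1)^{|\mcl{S}|}$. Let $\Gamma(\bs s)$ be the score in \eqref{eq-gmmi}. Given that $\bs s$ is sent, Markov's inequality bounds the error probability by
\begin{align}
\begin{split}
&\PP_W[\Gamma(\bs s)\le0]+\sum_{\bar{\bs s}\ne\bs s}\PP_W[\Gamma(\bar{\bs s})\ge\Gamma(\bs s)>0]\\
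&\qquad\le c_n(k+1)^{|\mcl{S}|}\,\EE_W\,e^{-n|\Gamma(\bs s)|^+}.
\end{split}\label{eq-jscc}
\end{align}
By \eqref{eq-key} and the Lipschitz property, this is at most $\exp(-n[\Er(R(\bs s))-2\epsilon-o(1)])$ for all $W\in\mcl{W}$. A source type $P$ has probability at most $e^{-kD(P\|P_S)}$. Summing over types gives the exponent $E_{\mathrm J}-2\epsilon$.

For a fixed code, each pairwise term in \eqref{eq-jscc} depends only on the two source types and the joint type of the two codewords. There are polynomially many such triples. As in the proof of Theorem~\ref{thm-main}(a), some code has every triple occurring at most polynomially more often than on average. This code has the same exponent bound for all $P_S$ and $W$. Letting $\epsilon\to0$ slowly proves the first claim.

For the converse, let $P$ attain the minimum in $E_{\mathrm J}$. Since $\Er$ is nonincreasing, we may assume $H(P)\ge H(P_S)$. Take types $P_k\to P$ supported within the support of $P$. The class $\mcl{T}^k(P_k)$ has probability $\exp(-n[tD(P\|P_S)+o(1)])$. Conditioned on it, any source-channel code is a channel code with at least $e^{nR}$ equiprobable messages, for every $R\in(R_1,tH(P))$ and large $n$. By Theorem~\ref{thm-rel}(b), its exponent is at most $tD(P\|P_S)+\Er(R)$. Letting $R$ increase to $tH(P)$ gives $E_{\mathrm J}$.
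\end{proof}

\end{document}
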